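# Minimax estimation of semi-discrete optimal transport maps: The dependence on the number of atoms

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study estimation of the optimal transport map from a distribution $P$ on $\mathbb R^d$ to a distribution with $J$ atoms, from $n$ samples, when $J$ may grow with $n$. The source has a density bounded above and below on a convex body, the atoms lie in a fixed ball, and the loss is the squared $L^2(P)$ distance. For fixed $d\ge3$, the entropic estimator with small regularization has risk $O(J^{1/2-1/d}n^{-1/2})$, whatever the weights and positions of the atoms. For $J\le n/\log n$, this is minimax optimal over such sources up to a factor $\sqrt{\log J}$, even if $P$ is known. The exponent changes when $P$ is a known uniform law. For $d\ge4$ and $J\le n^{(d-1)/(d+1)}$, the risk is then $O(J^{1/2-1/(d-1)}n^{-1/2})$, and on the cube this is the minimax rate up to constants.

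## 1 Introduction

Optimal transport maps are used to compare and align distributions in economics, biology and generative modelling. If $P$ has a density, Brenier's theorem [Bre91] says that the map carrying $P$ to $Q$ at least quadratic cost is the gradient $T_0=\nabla\varphi_0$ of a convex function. In applications it must be estimated from independent samples $X_1,\dots,X_n\sim P$ and $Y_1,\dots,Y_n\sim Q$.

Most of the theory, beginning with [HR21], concerns Lipschitz maps. Pooladian, Divol and Niles-Weed [PDNW23] treated the discontinuous maps that arise when $Q$ has $J$ atoms. They showed that the entropic estimator of [SDF+18, PNW21] satisfies
$$\mathbb E\|\hat T_\varepsilon-T_0\|^2_{L^2(P)}\le Cn^{-1/2}$$
for $\varepsilon\asymp n^{-1/2}$ and $n$ large, and that the exponent of $n$ is optimal. Their constant depends on $J$ and on the smallest weight of $Q$, whereas their lower bound uses two atoms. This leaves open the difficulty of the problem when the atoms are many, light, or close together.

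### Main contributions

Set $\Lambda_1(J)=1$, $\Lambda_2(J)=1+\log J$, and $\Lambda_d(J)=J^{1/2-1/d}$ for $d\ge3$. We keep the source assumption of [PDNW23], a density bounded above and below on a convex body. We ask only that the atoms lie in a fixed ball.

1. For all $n$ and $J$, the entropic estimator with $\varepsilon\le1/(n\log J)$ has risk $O(\Lambda_d(J)/\sqrt n)$. The constant does not depend on the target (Theorem 3.1).
2. For $d\ge3$ and $J\le n/\log n$, no estimator improves on this by more than a factor of order $\sqrt{\log J}$. The hard source is known to the statistician, and its density can be taken arbitrarily close to a constant (Theorem 4.1).
3. For a known uniform source and $d\ge2$, the risk falls to $O(\Lambda_{d-1}(J)/\sqrt n+J/n)$ (Theorem 3.6).
4. On the cube, this last bound is the minimax rate up to constants when $d\ge4$ and $J\le n^{(d-1)/(d+1)}$ (Theorem 4.2).

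### Notation

We write $\mu f=\int f\,d\mu$, $|A|$ for volume, and $P_n,Q_n$ for the empirical measures. The constants $c,C$, and those in $\lesssim$ and $\asymp$, depend only on $d$ and on the parameters $R,p_{\min},p_{\max}$ of Section 3. For functions on the atoms, $\|\cdot\|_p$ and $\langle\cdot,\cdot\rangle_Q$ refer to $L^p(Q)$.

## 2 Background on optimal transport

### 2.1 The semi-discrete case

Let $P$ have a positive density on a convex body $\Omega$. Let $Q=\sum_{j=1}^Jq_j\delta_{y_j}$, with distinct atoms and positive weights. For $\beta\in\mathbb R^J$, put
$$\varphi_\beta(x)=\max_j\{\langle x,y_j\rangle-\beta_j\},\qquad\mathcal F=\{\varphi_\beta:\beta\in\mathbb R^J\}.$$
The Laguerre cell $V_j(\beta)$ is the convex subset of $\Omega$ where index $j$ attains the maximum, and $q_j(\beta)=P(V_j(\beta))$. The map $\nabla\varphi_\beta$ is optimal from $P$ to $\sum_jq_j(\beta)\delta_{y_j}$. Every positive weight vector arises from some $\beta$, unique up to an additive constant [AHA98]. We write $\beta^0$ and $\varphi_0$ for the vector and potential belonging to $Q$.

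Let $\varphi^*(y)=\max_{x\in\Omega}\{\langle x,y\rangle-\varphi(x)\}$. On $\Omega$, each $\varphi\in\mathcal F$ equals $\varphi_\beta$ with $\beta_j=\varphi^*(y_j)$. Also $\beta_j^0=\varphi_0^*(y_j)$. The semi-dual is $S(\varphi)=P\varphi+Q\varphi^*$, and its empirical version is $S_n(\varphi)=P_n\varphi+Q_n\varphi^*$. Its excess is
$$\mathcal E(\varphi)=S(\varphi)-S(\varphi_0)=Pg_\varphi,\qquad g_\varphi(x)=\varphi(x)+\varphi^*(T_0(x))-\langle x,T_0(x)\rangle\ge0.$$

### 2.2 The entropic Brenier map

Let $\hat q_j=Q_n(\{y_j\})$, and define
$$\varphi^\varepsilon_\beta(x)=\varepsilon\log\sum_{j:\hat q_j>0}e^{(\langle x,y_j\rangle-\beta_j)/\varepsilon}.$$
For $\varepsilon=0$, take the maximum over the same indices. The entropic map $T_\varepsilon^{\mu\to Q_n}$ is $\nabla\varphi^\varepsilon_{\hat\beta}$, where $\hat\beta$ is any measurable minimizer of $\mu\varphi_\beta^\varepsilon+\sum_j\hat q_j\beta_j$. This is the usual definition with $\varepsilon\log\hat q_j$ absorbed into $\beta_j$. We write $\hat T_\varepsilon=T_\varepsilon^{P_n\to Q_n}$.

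### 2.3 Related work

Limit theorems for a fixed semi-discrete problem appear in [SGK24]. When $Q$ is known, stochastic gradient methods attain the rate $n^{-1/2}$ [GGVW25]. Cazelles, Pauwels and Portales [CPP26] analyze the estimator with $\varepsilon=0$, for general and for discrete targets, under weaker assumptions on $P$. To our knowledge, none of these works determines the minimax dependence on $J$.

Bounds on the map error by the semi-dual excess, like Lemma 3.3, are due to Mérigot [Mér26] and to [CPP26]. Strong convexity of the semi-dual was obtained from the Brascamp–Lieb and Prékopa–Leindler inequalities in [DM23, Del22], and applied on subdomains in [LM24]. Proposition 3.4 adapts this idea, through the argument of [BL00], to sets on which $\varphi_0$ is nearly affine.

Log-concavity of the source is used for sharp Wasserstein stability in [Ope26, LM26]. The moment-matching method behind Theorem 4.1 comes from nonsmooth functional estimation [LNS99, CL11].

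## 3 Statistical performance of the entropic estimator with many atoms

Fix $R\ge1$. We use the following assumptions.

**(A)** The support of $P$ is a convex body $\Omega\subseteq B(0;R)$, on which its density satisfies $0<p_{\min}\le p\le p_{\max}$.

**(B)** $Q$ has $J\ge2$ atoms, all in $B(0;R)$.

Regularization enters the bounds through
$$b_\varepsilon=\min\Big\{\varepsilon\log J,\ \frac{\varepsilon^2J^2}{\min_{i\ne j}\|y_i-y_j\|}\Big\}.$$

### 3.1 General sources

**Theorem 3.1.** *Under (A) and (B), for all $n\ge1$ and $\varepsilon\ge0$,*
$$\mathbb E\|\hat T_\varepsilon-T_0\|^2_{L^2(P)}\le2R\,\mathbb E\|\hat T_\varepsilon-T_0\|_{L^1(P)}\lesssim\frac{\Lambda_d(J)}{\sqrt n}+\sqrt{b_\varepsilon}.$$

*Remark 3.2.* If $\varepsilon\le1/(n\log J)$, the last term can be dropped, and the bound depends on $Q$ only through $J$. For fixed $Q$ and $\varepsilon\asymp n^{-1/2}$, the second expression in $b_\varepsilon$ recovers the rate of [PDNW23, Theorem 3.1].

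The proof has three ingredients. The first reduces the problem to the excess.

**Lemma 3.3.** *Under (A) and (B), every convex $R$-Lipschitz $\varphi:\mathbb R^d\to\mathbb R$ satisfies $\|\nabla\varphi-T_0\|_{L^1(P)}\lesssim\mathcal E(\varphi)^{1/2}$.*

Call a convex set $A\subseteq\Omega$ of positive volume *$t$-flat* if $\varphi_0$ minus some linear function has oscillation at most $t$ on $A$. Put $h_t(z)=\min\{z^2/t,|z|\}$. The second ingredient says that the semi-dual has curvature of order $1/t$ on such a set.

**Proposition 3.4.** *Assume (A) and (B). If $A$ is $t$-flat and $\varphi\in\mathcal F$, there is $a\in\mathbb R$ with*
$$\int_Ah_t(\varphi-\varphi_0-a)\,dP\le e^2\,\frac{p_{\max}}{p_{\min}}\int_Ag_\varphi\,dP.$$

Both results are proved in Appendix A. Appendix B applies the second at every scale to obtain the following.

**Proposition 3.5.** *Under (A) and (B),*
$$\mathbb E\sup_{\varphi\in\mathcal F}\big\{\mathcal E(\varphi)-2(S_n(\varphi)-S_n(\varphi_0))\big\}\lesssim\Lambda_d(J)^2/n.$$

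*Proof of Theorem 3.1.* Write $\ell_j=\langle\cdot,y_j\rangle-\beta_j$. For any $\beta$ and any set of indices, the soft maximum of the $\ell_j$ exceeds their maximum by at most
$$\min\Big\{\varepsilon\log J,\ \varepsilon\sum_{i<j}e^{-|\ell_i-\ell_j|/\varepsilon}\Big\}.$$
Integrating each exponential along $y_i-y_j$ shows that this has $P$-integral $\lesssim b_\varepsilon$.

Let $\hat\varphi=\varphi^\varepsilon_{\hat\beta}$ and $\tilde\varphi=\varphi^0_{\hat\beta}$. On $\Omega$, the latter agrees with a member of $\mathcal F$. Since $\tilde\varphi\le\hat\varphi$ and $\tilde\varphi^*(y_j)\le\hat\beta_j$, optimality of $\hat\beta$ gives
$$S_n(\tilde\varphi)\le P_n\hat\varphi+\sum_j\hat q_j\hat\beta_j\le P_n\varphi^\varepsilon_{\beta^0}+Q_n\varphi_0^*.$$
Bound $\varphi^\varepsilon_{\beta^0}$ by the soft maximum over all $J$ indices, which is deterministic. This yields $\mathbb E[S_n(\tilde\varphi)-S_n(\varphi_0)]\lesssim b_\varepsilon$.

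Since $\hat\varphi^*\le\tilde\varphi^*$, we also have $\mathcal E(\hat\varphi)\le\mathcal E(\tilde\varphi)+Cb_\varepsilon$. Proposition 3.5 therefore gives $\mathbb E\mathcal E(\hat\varphi)\lesssim\Lambda_d(J)^2/n+b_\varepsilon$. Lemma 3.3 and Jensen's inequality finish the proof. ∎

### 3.2 Uniform sources

**Theorem 3.6.** *Let $d\ge2$, assume (A) and (B), and let $P$ be uniform on $\Omega$. For all $n\ge1$ and $\varepsilon\ge0$,*
$$\mathbb E\|T_\varepsilon^{P\to Q_n}-T_0\|^2_{L^2(P)}\lesssim\frac{\Lambda_{d-1}(J)}{\sqrt n}+\frac Jn+\sqrt{b_\varepsilon}.$$

The proof linearizes the problem. For uniform $P$ on a convex body, $\beta\mapsto q(\beta)$ is $C^1$ where all weights are positive, and $c_{ij}=\partial q_i/\partial\beta_j$ is symmetric and nonnegative for $i\ne j$ [KMT19]. At $\beta^0$, define
$$(Lf)_i=\frac1{q_i}\sum_{j\ne i}c_{ij}(f_i-f_j),\qquad\text{so that}\qquad\frac d{d\theta}\Big|_{\theta=0}q_i(\beta^0-\theta f)=q_i(Lf)_i.$$
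The operator $-L$ generates a Markov chain that is reversible for $Q$. Let $\xi_j=(\hat q_j-q_j)/q_j$, so that $\mathbb E\|\xi\|_2^2\le J/n$. The next two results hold under the assumptions of Theorem 3.6.

**Proposition 3.7.** *If $\|Lf\|_\infty\le H$, then, with a constant also depending on $H$,*
$$\|T_0^{P\to Q_n}-T_0\|^2_{L^2(P)}\lesssim\|f\|_\infty+\|\xi-Lf\|_1+\|\xi\|_2^2.$$

**Proposition 3.8.** *There is a random $f$ such that $\|Lf\|_\infty\lesssim1$ almost surely and*
$$\mathbb E\big[\|f\|_\infty+\|\xi-Lf\|_1\big]\lesssim\Lambda_{d-1}(J)/\sqrt n+J/n.$$

They are proved in Appendices C and D.

*Proof of Theorem 3.6.* The two propositions give the case $\varepsilon=0$. For $\varepsilon>0$, compare $\hat\beta$ with an unregularized minimizer as above. This shows that $\varphi^\varepsilon_{\hat\beta}$ has excess $\lesssim b_\varepsilon$ for the pair $(P,Q_n)$. Lemma 3.3 for that pair gives $\|T_\varepsilon^{P\to Q_n}-T_0^{P\to Q_n}\|_{L^2(P)}^2\lesssim\sqrt{b_\varepsilon}$. ∎

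## 4 Rate optimality

Take $\Omega=[-1/2,1/2]^d$ and $R=1+\sqrt d/2$. Define
$$\mathcal R_n(P,J)=\inf_{\hat T}\sup_Q\mathbb E\|\hat T-T_0^{P\to Q}\|^2_{L^2(P)},$$
where $Q$ has at most $J$ atoms in $B(0;R)$ and the estimator may depend on $P$.

**Theorem 4.1.** *Let $d\ge2$, $\eta\in(0,1)$, $n\ge3$ and $2\le J\le n/\log n$. There is a law $P$ on $\Omega$, depending on $n$ and $J$, with density in $[1-\eta,1+\eta]$, such that*
$$\mathcal R_n(P,J)\ge c_{d,\eta}\frac{J^{1/2-1/d}}{\sqrt{n\log J}}.$$

**Theorem 4.2.** *Let $d\ge4$ and let $P$ be uniform on $\Omega$. For $2\le J\le n^{(d-1)/(d+1)}$,*
$$\mathcal R_n(P,J)\asymp\frac{J^{1/2-1/(d-1)}}{\sqrt n}.$$

For uniform $P$ and $J\ge2$, [PDNW23, Proposition 4.1] gives $\mathcal R_n(P,J)\ge n^{-1/2}/64$. In both lower bounds we may therefore assume that $J$ exceeds a constant depending on $d$. The same fact shows that, for $J\le\sqrt n$, Theorem 3.6 is sharp when $d=2$ and sharp up to $\log J$ when $d=3$.

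We use Le Cam's bound in the following form. Consider two priors on $Q$. Suppose that on a set $D$, the values of $T_0$ under the two priors lie in two fixed sets at distance at least one. Then the Bayes risks, with the loss restricted to $D$, sum to at least
$$P(D)(1-\mathrm{TV})/4,\tag{1}$$
where TV is the total variation distance between the two laws of the sample. Indeed, for each $x\in D$, choosing the set nearer to $\hat T(x)$ is a test whose errors cost at least $1/4$.

*Proof of Theorem 4.2.* In the stated range $J/n\le\Lambda_{d-1}(J)/\sqrt n$, so Theorem 3.6 gives the upper bound.

Let $N\ge2$ be the largest integer with $3N^{d-1}\le J$, and put $h=1/N$. Write $x=(x',x_d)$, and divide $[-1/2,1/2]^{d-1}$ into cubes of side $h$. Let $\varphi$ be the maximum of the functions
$$\langle x',c\rangle-\tfrac12\|c\|^2\pm x_d\qquad\text{and}\qquad\langle x',z\rangle-\tfrac12\|z\|^2-\tfrac{(d-1)h^2}8+\tfrac{hr_z}2.$$
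Here $c$ runs over the centers, $z$ runs over the interior vertices, and $r_z\in\{h/8,(1+\gamma)^{1/d}h/8\}$ with $\gamma\le1$. Let $Q=(\nabla\varphi)_\sharp P$, which has at most $J$ atoms.

The cell of the atom $(z,0)$ is $\{\|x'-z\|_{\ell^1}+2|x_d|/h<r_z\}$. These cells are disjoint and have volume $\asymp h^{d+1}$. All other cells have volume $\asymp h^{d-1}$.

Switching one $r_z$ changes the last coordinate of the map from $\pm1$ to $0$ on a shell of volume $\asymp\gamma h^{d+1}$. It changes only $2^d+1$ weights, so the two targets have $\chi^2$-divergence $\lesssim\gamma^2h^{d+1}$.

Take $\gamma=c(nh^{d+1})^{-1/2}$, which is at most one because $N^{d+1}\le n$. For small $c$, the two sample laws have $\mathrm{TV}\le1/2$. Draw the radii independently and uniformly, and sum (1) over the shells. This gives
$$\mathcal R_n(P,J)\gtrsim N^{d-1}\gamma h^{d+1}\asymp N^{(d-3)/2}n^{-1/2}.\qquad∎$$

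Theorem 4.1 is proved in Appendix E. There the many atoms are used to conceal the displacement of a single large discontinuity.

## 5 Conclusion

The exponent of $J$ depends on the source, and an arbitrarily small bounded perturbation of the uniform density can change it. We have not closed the logarithmic gap between Theorems 3.1 and 4.1. Nor have we shown that the rate of Theorem 3.6 holds for the two-sample estimator $\hat T_\varepsilon$.

## Appendix A. Proofs of Lemma 3.3 and Proposition 3.4

*Proof of Lemma 3.3.* Fix a coordinate vector $e$ and $r>0$. If $x\pm re\in\Omega$, the definition of $\varphi^*$ gives
$$\pm r\langle e,T_0(x)\rangle\le g_\varphi(x)+\varphi(x\pm re)-\varphi(x).$$
Convexity gives $\pm r\partial_e\varphi(x)\ge\varphi(x)-\varphi(x\mp re)$. Hence
$$r|\langle e,T_0(x)-\nabla\varphi(x)\rangle|\le g_\varphi(x)+\varphi(x+re)+\varphi(x-re)-2\varphi(x).$$
On each line parallel to $e$, the second difference has integral at most $2Rr^2$, and the excluded points of $\Omega$ have length at most $2r$. Summing over $e$ gives $\|\nabla\varphi-T_0\|_{L^1(P)}\lesssim\mathcal E(\varphi)/r+r$. Optimize over $r$. ∎

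*Proof of Proposition 3.4.* Let $\ell$ be the linear function in the definition of flatness. Let $\mu$ be the probability measure on $A$ with Lebesgue density proportional to $e^{-(\varphi_0-\ell)/t}$. Put $u=\varphi-\varphi_0$, $\beta_j=\varphi^*(y_j)$ and $\beta^s=(1-s)\beta^0+s\beta$.

The function $(s,x)\mapsto\varphi_{\beta^s}(x)$ is convex. Marginals of log-concave functions are log-concave (Prékopa's theorem), so
$$s\mapsto\log\int_Ae^{-(\varphi_{\beta^s}-\ell)/t}\,dx$$
is concave. At $s=0$, the derivative of $\varphi_{\beta^s}$ is $(\varphi_0^*-\varphi^*)\circ T_0=u-g_\varphi$ almost everywhere. The tangent inequality therefore reads
$$a:=-t\log\mu(e^{-u/t})\ge\mu(u-g_\varphi).$$
With $z=(u-a)/t$, we have $\mu(e^{-z})=1$, and so $\mu(e^{-z}-1+z)\le\mu(g_\varphi)/t$. Since $e^{-z}-1+z\ge e^{-1}\min\{z^2,|z|\}$, it follows that $\mu(h_t(u-a))\le e\,\mu(g_\varphi)$. Finally, $d\mu/dP$ varies on $A$ by a factor of at most $e\,p_{\max}/p_{\min}$. ∎

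## Appendix B. Proof of Proposition 3.5

**Step 1: flat partitions.** For $t\le4R^2$, the set $\Omega$ can be partitioned, up to null sets, into $\lesssim\min\{J,t^{-d/2}\}$ sets that are $t$-flat. The Laguerre cells give the bound $J$.

For the other bound we use the polytope approximation of Dudley and Bronshtein–Ivanov. Select $T_0(x)\in\partial\varphi_0(x)$ everywhere. Choose $\lesssim t^{-d/2}$ points $x_i$ such that the points $x_i+T_0(x_i)$ form a $\sqrt t$-net of $\{x+T_0(x):x\in\Omega\}$. For $x\in\Omega$ and a corresponding $x_i$,
$$0\le\varphi_0(x)-\varphi_0(x_i)-\langle T_0(x_i),x-x_i\rangle\le\langle T_0(x)-T_0(x_i),x-x_i\rangle\le t/4.$$
The maximum of these tangent functions is thus within $t$ of $\varphi_0$, and its cells are $t$-flat.

**Step 2: local entropy.** Normalize all potentials by $P\varphi=0$, and take sup norms over $\Omega$. Put
$$\mathcal F_\delta=\{\varphi\in\mathcal F:\mathcal E(\varphi)\le\delta\},\qquad t_k=4R^22^{-k},\qquad m_k=\min\{J,2^{kd/2}\}.$$
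Let $\mathcal V_k$ be the space of functions constant on the cells of the $t_k$-flat partition, so that $\dim\mathcal V_k\lesssim m_k$. For $k=0$, use the single cell $\Omega$.

If $\varphi,\varphi'\in\mathcal F_\delta$ and $\|\varphi-\varphi'\|_\infty\le t_k$, then
$$\operatorname{dist}_{L^2(P)}(\varphi-\varphi',\mathcal V_k)\le\rho_k:=C\sqrt{t_k\delta}.\tag{2}$$
To see this, use Proposition 3.4 and $h_t(z+z')\le4h_t(z)+4h_t(z')$ to find $v\in\mathcal V_k$ with $Ph_{t_k}(\varphi-\varphi'-v)\lesssim\delta$. Clipping $v$ to $[-t_k,t_k]$ only reduces this integral. The argument $z$ of $h_{t_k}$ then satisfies $|z|\le2t_k$, so $z^2\le2t_kh_{t_k}(z)$.

We now build nested partitions of $\mathcal F_\delta$. The parts at level $k$ will have sup diameter at most $t_k$ and $L^2(P)$ diameter at most $2\rho_k$. At level zero, $\mathcal F_\delta$ itself qualifies, by the normalization and (2).

A part at level $k-1$ splits into $e^{Cm_k}$ sets of sup diameter at most $t_k$, by the better of two bounds:

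- Uniformly bounded, uniformly Lipschitz convex functions on a cube have sup-norm entropy $O(t^{-d/2})$ [Bro76].
- The map $\varphi\mapsto(\varphi^*(y_j))_j$ is an isometry into $\ell^\infty_J$, so $2^J$ sets suffice to halve a diameter.

The orthogonal projection of each resulting set onto $\mathcal V_k$ has diameter at most $2\sqrt2\rho_k$. Split the set into $e^{Cm_k}$ parts whose projections have diameter at most $\rho_k$. By (2), these parts have diameter at most $2\rho_k$. Level $k$ thus has at most $e^{CM_k}$ parts, where $M_k=m_1+\dots+m_k\ge k$.

The conjugates obey the same bounds. Within a part, $\|\varphi^*-\varphi'^*\|_\infty\le t_k$, hence $|g_\varphi-g_{\varphi'}|\le2t_k$ and $P(g_\varphi-g_{\varphi'})^2\le4t_k\delta$. It follows that $\|\varphi^*-\varphi'^*\|_{L^2(Q)}\lesssim\rho_k$.

**Step 3: chaining.** Let
$$Z(\varphi)=(P_n-P)(\varphi-\varphi_0)+(Q_n-Q)(\varphi^*-\varphi_0^*).$$
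Choose a representative of each part, with $\varphi_0$ at level zero. Apply Bernstein's inequality and a union bound to the increments between successive representatives. With probability at least $1-e^{-z}$,
$$\sup_{\mathcal F_\delta}|Z|\lesssim\sum_{k\ge1}\Big(\sqrt{\frac{t_k\delta(M_k+z)}n}+\frac{t_k(M_k+z)}n\Big).$$
Now $\sum_k\sqrt{2^{-k}M_k}\lesssim\sum_k\sqrt{2^{-k}m_k}\lesssim\Lambda_d(J)$. On this event, therefore,
$$\sup_{\mathcal F_\delta}|Z|\le\delta/8+C(\Lambda_d(J)^2+z)/n.$$

Apply this for each $i\ge0$ with $\delta=2^i/n$ and with $z+i+1$ in place of $z$. Use $Ci\le2^i/8+C'$ and a union bound. With probability at least $1-e^{-z}$, every $\varphi\in\mathcal F$ satisfies
$$|Z(\varphi)|\le\mathcal E(\varphi)/2+C(\Lambda_d(J)^2+z)/n.$$
The expression in the proposition equals $-\mathcal E(\varphi)-2Z(\varphi)$. Integrating the tail bound completes the proof. ∎

## Appendix C. Proof of Proposition 3.7

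Here and in Appendix D, $P$ is uniform. By (A), $\Omega$ has surface area $\lesssim1$ and contains a ball $B(x_c;\rho)$ with $\rho\gtrsim1$.

The set $\{(\theta,x):x\in V_i(\beta^0-\theta f)\}$ is convex. By Prékopa's theorem, $q_i(\beta^0-\theta f)$ is log-concave in $\theta$, so
$$q_i(\beta^0-f)\le q_i\,e^{(Lf)_i}.\tag{3}$$
This inequality can fail under (A) alone. It yields an estimate of Alexandrov–Bakelman–Pucci type.

**Lemma C.1.** *The kernel of $L$ consists of the constants. If $Lf\ge-a$ with $a>0$, then $Qf-\min f\lesssim a$.*

*Proof.* Suppose first that $Lf\le a$. The function $\varphi_0(x)-\langle x,y_j\rangle+\beta_j^0$ takes values in $[0,4R^2]$ on $\Omega$. Hence $V_i(\beta^0-f/(2a))$ is empty unless $f_i\ge\max f-8R^2a$. Summing (3), applied to $f/(2a)$, over these indices gives
$$Q(f\ge\max f-8R^2a)\ge e^{-1/2}>1/2.\tag{4}$$
Applying (4) to $\pm f$ shows that $\max f-\min f\le16R^2\|Lf\|_\infty$ for every $f$. This identifies the kernel. Since $L$ is self-adjoint, duality then gives $\|f-Qf\|_1\lesssim\|Lf\|_1$.

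If $Lf\ge-a$, then $\|Lf\|_1\le2a$, because $QLf=0$. Thus $\|f-Qf\|_1\lesssim a$. Together with (4) for $-f$, this proves the claim. ∎

For Lipschitz $u\ge0$ and convex $R$-Lipschitz $\varphi$,
$$\int_\Omega\langle\nabla\varphi,\nabla u\rangle\le R\int_{\partial\Omega}u.\tag{5}$$
This follows by mollifying $\varphi$, integrating by parts and using $\Delta\varphi\ge0$. For two such potentials, put $u=\varphi'-\varphi$. Applying (5) to $(\varphi',\|u\|_\infty+u)$ and to $(\varphi,\|u\|_\infty-u)$ gives the standard bound
$$\|\nabla\varphi'-\nabla\varphi\|^2_{L^2(P)}\lesssim\|\varphi'-\varphi\|_\infty.\tag{6}$$

**Lemma C.2.** *Let $T^w$ be the optimal map from $P$ to $\sum_jw_j\delta_{y_j}$. For all probability vectors $w,w'$,*
$$\|T^w-T^{w'}\|^2_{L^2(P)}\lesssim a:=\sum_j(w_j-w'_j)_+.$$

*Proof.* Optimal maps are continuous in the target [Vil09, Corollary 5.23], so we may assume all weights are positive. Let $\bar w=\max\{w,w'\}/(1+a)$. By symmetry it suffices to compare $w$ with $\bar w$. Their total variation distance is at most $a$.

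Let $w^s=(1-s)w+s\bar w$, and let $L_s$ be the operator for these weights. By Lemma C.1 and the inverse function theorem, $w^s=q(\beta(s))$ for a $C^1$ path $\beta(s)$. Choose its additive constants so that $f^s=-\beta'(s)$ has minimum zero. Then
$$L_sf^s=(\bar w-w)/w^s\ge-a.$$
Consequently $u=\varphi_{\beta(1)}-\varphi_{\beta(0)}$ is nonnegative, and Lemma C.1 gives
$$Pu=\int_0^1\sum_jw^s_jf^s_j\,ds\lesssim a.$$

By the divergence theorem,
$$\rho\int_{\partial\Omega}u\le d\int_\Omega u+\int_\Omega\langle x-x_c,\nabla u\rangle.$$
Up to the factor $|\Omega|$, the last integral is the difference between the values of $\max_\pi\int\langle x-x_c,y\rangle\,d\pi$ for the two targets, where $\pi$ runs over couplings with $P$. A coupling for one target becomes a coupling for the other after moving mass at most $a$. This difference is therefore $\lesssim a$, and so $\int_{\partial\Omega}u\lesssim a$.

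Finally, integrate the identity
$$\|\nabla u\|^2=\|T^w\|^2-\|T^{\bar w}\|^2+2\langle T^{\bar w},\nabla u\rangle.$$
The first two terms together contribute at most $R^2a$, and (5) bounds the third. ∎

*Proof of Proposition 3.7.* Let $w=q(\beta^0-f)$. By (6), $\|T^w-T_0\|^2_{L^2(P)}\lesssim\|f\|_\infty$. By (3),
$$\sum_j(w_j-\hat q_j)_+\le\|Lf-\xi\|_1+e^H\|Lf\|_2^2.$$
Writing $\|Lf\|_2^2=\langle Lf,\xi\rangle_Q+\langle Lf,Lf-\xi\rangle_Q$ gives
$$\|Lf\|_2^2\le\|\xi\|_2^2+2H\|Lf-\xi\|_1.$$
Apply Lemma C.2 to $w$ and $\hat q$. ∎

## Appendix D. Proof of Proposition 3.8

We first cover $\Omega$ by flat sets that are rarely small. They are a version of the Macbeath regions of convex geometry. The use of polar volumes to count such regions appears in [AAFM22], and the change of variables below is the logarithmic Laplace transform method of [Kla06].

**Lemma D.1.** *For $0<t\le1$, there are $t$-flat sets $B_x$, $x\in\Omega$, such that*
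$$\int_\Omega\frac{\mathbf 1\{z\in B_x\}}{|B_x|}\,dx\asymp1\quad\text{for all }z\in\Omega,\qquad\int_\Omega|B_x|^{-2}\,dx\lesssim t^{-d}.$$

*Proof.* Let $\phi=\varphi_0+2R\operatorname{dist}(\cdot,\Omega)$ on $\mathbb R^d$. For $x\in\Omega$, define
$$\delta_x(v)=\phi(x+v)+\phi(x-v)-2\phi(x),\qquad M_x=\{\delta_x\le t\},\qquad B_x=\Omega\cap(x+M_x/2).$$
The set $M_x$ is convex and symmetric. The second differences of $\varphi_0$ are at most $\delta_x$, so $B_x$ is $t$-flat.

*Boundary.* We have $M_x\supseteq B(0;t/(6R))$ and $x+M_x\subseteq\Omega+B(0;t/(2R))$. Put $\lambda=t/(192R^2)$ and $c=\rho/(96R)$. The set $(1-\lambda)(x+cM_x)+\lambda x_c$ then lies in both $\Omega$ and $x+M_x/8$. Therefore
$$|\Omega\cap(x+M_x/8)|\asymp|B_x|\asymp|M_x|.\tag{7}$$

*Overlap.* If $z=x+v$ with $v\in M_x/2$, then
$$M_x/4\subseteq M_z\subseteq2M_x.\tag{8}$$
For the first inclusion, subtract a tangent function at $x$, so that $0\le\phi\le t$ on $x+M_x$. Then $\delta_z\le2t$ on $M_x/2$, hence $\delta_z\le t$ on $M_x/4$. For the second, convexity gives $\delta_x(w/2)\le\delta_z(w)/2+\delta_x(v)\le t$ for $w\in M_z$.

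By (8), the set $\{x\in\Omega:z\in B_x\}$ contains $\Omega\cap(z+M_z/8)$ and is contained in $z+2M_z$. On this set $|M_x|\asymp|M_z|$. With (7), this proves the first claim.

*Volume.* Let $\psi$ be the conjugate of $\phi$ over $\mathbb R^d$. Its domain has nonempty interior and lies in $B(0;3R)$. Put
$$D(x,y)=\phi(x)+\psi(y)-\langle x,y\rangle\ge0,\qquad W(x)=\int e^{-D(x,y)/t}\,dy.$$
The function $\Phi=\phi+t\log W$ is smooth and strictly convex, and $\nabla\Phi$ takes values in $B(0;3R)$. Hence $\int\det\nabla^2\Phi\lesssim1$.

The matrix $t\nabla^2\Phi(x)$ is the covariance of a density bounded by $1/W(x)$. Gaussians maximize entropy at fixed covariance, so its determinant is at least $(2\pi e)^{-d}W(x)^2$. Thus $\int_\Omega W^2\lesssim t^d$.

Let $E=\{y:D(x,y)\le t\}$, a convex body with $|E|\le eW(x)$. Fix $y_0\in\partial\phi(x)$, and let $v\in\frac t2(E-E)^\circ$, where $\circ$ denotes the polar body. Convexity of $D(x,\cdot)$ gives $\langle v,y-y_0\rangle\le\frac12\max\{t,D(x,y)\}$. Therefore
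$$\phi(x+v)-\phi(x)-\langle v,y_0\rangle=\sup_y\{\langle v,y-y_0\rangle-D(x,y)\}\le t/2.$$
The same holds for $-v$, so $v\in M_x$. John's ellipsoid theorem gives $|(E-E)^\circ|\gtrsim1/|E|$. Hence $|M_x|\gtrsim t^d/W(x)$, and the second claim follows. ∎

Let $A_tf(x)$ be the average of $f\circ T_0$ over $B_x$.

**Lemma D.2.** *For $0<t\le1$ and all $f$, $\ \|f\|_4\lesssim\|A_tf\|_{L^4(P)}+t\|Lf\|_4$.*

*Proof.* Fix a function $F$ on the atoms, and put $u_\theta=\varphi_{\beta^0-\theta F}-\varphi_0$. As $\theta\downarrow0$, the function $u_\theta/\theta$ converges boundedly and almost everywhere to $F\circ T_0$. Moreover,
$$\mathcal E(\varphi_{\beta^0-\theta F})\le Pu_\theta-\theta QF=\tfrac12\theta^2\langle F,LF\rangle_Q+o(\theta^2).$$
Apply Proposition 3.4 on each $B_x$. Its constant $a$ can be clipped to $|a|\le\theta\|F\|_\infty$, so $h_t$ is in its quadratic range for small $\theta$. Average over $x$ using Lemma D.1, divide by $\theta^2$, and let $\theta\downarrow0$. This gives
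$$\int_\Omega\inf_a\frac1{|B_x|}\int_{B_x}(F\circ T_0-a)^2\ dx\lesssim t\langle F,LF\rangle_Q.$$

Take $F=f|f|$ and use
$$\tfrac14(r-s)^4\le(r|r|-s|s|)^2\le\tfrac43(r-s)(r^3-s^3).$$
The second inequality is that of Stroock and Varopoulos, and follows from Cauchy–Schwarz. We obtain
$$\int_\Omega\inf_a\frac1{|B_x|}\int_{B_x}(f\circ T_0-a)^4\ dx\lesssim t\langle f^3,Lf\rangle_Q.$$
Replacing the best $a$ by $A_tf(x)$ costs a factor of at most 16. The lower overlap bound in Lemma D.1 and Hölder's inequality now give
$$\|f\|_4^4\lesssim\|A_tf\|_{L^4(P)}^4+t\|f\|_4^3\|Lf\|_4,$$
which implies the claim. ∎

*Proof of Proposition 3.8.* **Step 1: light atoms.** Put $\zeta_j=\xi_j\mathbf 1\{q_j\ge1/n\}$. Then $\mathbb E\|\xi-\zeta\|_1\le2J/n$.

Let $\omega\le b$ be a probability density with respect to $Q$. We have $\langle\omega,\zeta\rangle_Q=(Q_n-Q)Z$, where $Z_j=\omega_j\mathbf 1\{q_j\ge1/n\}$ satisfies $0\le Z\le\min\{b,n\}$ and $QZ\le1$. Hence
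$$\mathbb E\langle\omega,\zeta\rangle_Q^4\lesssim\frac{(QZ^2)^2}{n^2}+\frac{QZ^4}{n^3}\lesssim\frac{b^2}{n^2}.\tag{9}$$
Taking $\omega$ concentrated on one atom shows that $\mathbb E\|\zeta\|_4^4\lesssim1$.

**Step 2: smoothing.** Let $t_k=2^{-k}$ and $U_k=(I+t_kL)^{-1}$. Each $U_k$ is a self-adjoint Markov operator, so it contracts every $L^p(Q)$. Also $t_kLU_k=I-U_k$.

Choose $K$ with $2^K>n^{2/d}$. Define $\zeta^K=\zeta$, and $\zeta^k=U_k\zeta^{k+1}$ for $0\le k<K$. We claim that
$$a_k:=(\mathbb E\|\zeta^k\|_4^4)^{1/4}\lesssim t_k^{-d/4}n^{-1/2}.\tag{10}$$

The functional $f\mapsto A_tf(x)$ is integration against a probability density bounded by $1/P(B_x)$. The operators $U_k$ preserve such densities. By (9) and Lemma D.1,
$$\mathbb E\|A_t\zeta^k\|_{L^4(P)}^4\lesssim t^{-d}n^{-2}.$$
Since $\|L\zeta^k\|_4\le2\|\zeta^{k+1}\|_4/t_k$, Lemma D.2 with $t=ct_k$ gives
$$a_k\le C(ct_k)^{-d/4}n^{-1/2}+Cc\,a_{k+1}.$$
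Choose $c$ with $Cc\le2^{-1-d/4}$. Bound (10) holds at $k=K$ by Step 1, and follows for all $k$ by downward induction.

**Step 3: truncation.** Let $m<K$ be the largest integer with
$$2^m\le\min\{J^{2/(d-1)},n^{2/(d+1)}\}.$$
Put $\theta_k=t_k^{-(d+1)/4}n^{-1/2}$, so that $\theta_m\le1$. Define $G=\sum_{k=m}^{K-1}t_kU_k\cdots U_{K-1}$. Telescoping gives $LG=I-U_m\cdots U_{K-1}$ and
$$\zeta=\zeta^0+\sum_{k<m}(I-U_k)\zeta^{k+1}+LG\zeta.$$
Write $[\cdot]_\theta$ for clipping to $[-\theta,\theta]$, and set
$$f=\sum_{k<m}t_kU_k[\zeta^{k+1}]_{\theta_k}+G[\zeta]_{\theta_m}.$$
Then $\|Lf\|_\infty\le2\sum_{k\le m}\theta_k\lesssim1$, and
$$\|f\|_\infty\le2\sum_{k\le m}t_k\theta_k=\frac2{\sqrt n}\sum_{k\le m}2^{k(d-3)/4}\lesssim\frac{\Lambda_{d-1}(J)}{\sqrt n}.$$
The remainder satisfies
$$\|\zeta-Lf\|_1\le\|\zeta^0\|_1+2\sum_{k<m}\frac{\|\zeta^{k+1}\|_4^4}{\theta_k^3}+\frac{2\|\zeta\|_2^2}{\theta_m}.$$
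By (10), its expectation is $\lesssim\sum_{k\le m}t_k\theta_k+J/(n\theta_m)$.

If $2^m\asymp J^{2/(d-1)}$, the last term is $\asymp t_m\theta_m$. Otherwise $\theta_m\asymp1$, and it is $\asymp J/n$. ∎

## Appendix E. Proof of Theorem 4.1

We construct one source and two priors on targets, indexed by $\omega\in\{0,1\}$. Let $N\ge4$ be the largest even integer with $2N^d\le J$, and put $h=1/N$. Let $s$ be the least even integer with $2^s\ge2N^d$. Set
$$\gamma=\min\{1/s,(snh^d)^{-1/2}\},\qquad\tau=\frac{\gamma h}{16d},\qquad m=c\eta\tau,$$
where $c\le1/4$ is small and depends only on $d$. Since $J\le n/\log n$, we have $nh^d\gtrsim s$, and hence
$$m\asymp\eta\,\frac{J^{1/2-1/d}}{\sqrt{n\log J}}.\tag{11}$$

**Step 1: two positions for a discontinuity.** Divide $\Omega$ into cubes of side $h$ with centers $c_j$. Let $\sigma_j$ be the sign of the last coordinate of $c_j$. Define
$$\ell_j^\omega(x)=\langle x-\omega m\sigma_je_1,c_j\rangle-\tfrac12\|c_j\|^2+\sigma_jx_d.$$
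The gradient $y_j=c_j+\sigma_je_d$ does not depend on $\omega$. Let $K_j^\omega\subseteq\Omega$ be the cells of $\max_j\ell^\omega_j$. Among the indices of sign $\sigma$, the maximizer is the center nearest to $x-\omega m\sigma e_1$.

Put $g(t)=\max_j\{tc_{j,1}-c_{j,1}^2/2\}$. The maximum over positive signs minus the maximum over negative signs is increasing in $x_d$. For $|x_d|\le h$, it equals
$$(2+h)x_d-g(x_1+\omega m)+g(x_1-\omega m).$$
The two signs therefore meet on the surface
$$x_d=\omega F(x_1),\qquad F(t)=\frac{g(t+m)-g(t-m)}{2+h}.$$
The function $F$ is odd and $|F|\le m/2$. Since $g'\ge1/9$ on $[1/4-m,\infty)$, we also have $F\ge m/11$ on $[1/4,1/2]$.

**Step 2: the change in volumes is a small flow.** Let $b_j=|K_j^1|-h^d$. Let $\mathcal Z$ be the set of grid vertices in the interior of $\Omega$ with $z_d\ne0$. Write $j\sim z$ if $z$ is a vertex of cube $j$. There are numbers $a_{zj}$, for $j\sim z\in\mathcal Z$, such that
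$$\sum_{z\sim j}a_{zj}=b_j,\qquad\sum_{j\sim z}a_{zj}=0,\qquad|a_{zj}|\le6mh^{d-1}.\tag{12}$$

To see this, fix a sign and the indices in directions $2,\dots,d-1$. What remains is an array with $N/2$ rows of $N$ cubes, the rows running in direction 1. On this array, $b=b'+b''$, where:

- $b'$ takes opposite values $\pm mh^{d-1}$ at the two ends of each row and vanishes elsewhere.
- $b''$ is supported on the row next to $x_d=0$ and is bounded by $mh^{d-1}$. It sums to zero because $F$ is odd.

The first part is the divergence of a constant flow along rows. For the second, spread each entry evenly along its column, and then cancel along rows. Altogether, $b$ is the divergence of a flow bounded by $3mh^{d-1}$ between adjacent cubes of the array.

Any two such cubes share a vertex in $\mathcal Z$. Assign their edge to one such vertex. Let $a_{zj}$ be the outflow from $j$ along the edges assigned to $z$, of which there are at most two. This proves (12).

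**Step 3: small cells at the vertices.** For $0\le k\le s$, put
$$r_k=\tfrac h8(1+\gamma k)^{1/d},\qquad v_k=r_k^d/d!.$$
Then $r_k\le h/4$ and $r_k-r_{k-1}\ge\tau$. For $z\in\mathcal Z$, let $\sigma_z=\operatorname{sign}z_d$ and $\tilde x=x-\omega m\sigma_ze_1$. Given integers $k_z\in\{0,\dots,s\}$, define
$$\ell_z^\omega(x)=\langle\tilde x,z\rangle-\tfrac12\|z\|^2-\tfrac{dh^2}8+\tfrac h2r_{k_z}+\sigma_zx_d.$$
Its gradient is $y_z=z+\sigma_ze_d$, and
$$\ell_z^\omega(x)-\max_{j\sim z}\ell_j^\omega(x)=\tfrac h2\big(r_{k_z}-\|\tilde x-z\|_{\ell^1}\big).$$

Let $\varphi^{\omega,k}$ be the maximum of all the $\ell_j^\omega$ and $\ell_z^\omega$. It has at most $J$ slopes, all in $B(0;R)$. The cell of $y_z$ is the cross-polytope $\{\|\tilde x-z\|_{\ell^1}<r_{k_z}\}$. These cells are disjoint, and each removes an orthant piece of volume $v_{k_z}$ from every $K_j^\omega$ with $j\sim z$.

**Step 4: the source.** For $j\sim z$ and $1\le l\le s$, let $S_{zjl}$ be the set of points $x$ such that:

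- $x-z$ is in the orthant of $c_j-z$, and all its coordinates exceed $h/(32d)$ in absolute value;
- $r_{l-1}+\tau/4<\|x-z\|_{\ell^1}<r_{l-1}+3\tau/4$.

These sets are disjoint and have volume $\gtrsim\tau h^{d-1}$. Note that $m\le\tau/4<h/(32d)$. For both values of $\omega$, the set $S_{zjl}$ therefore lies in $K_j^\omega$. It lies inside the cell of $y_z$ if $l\le k_z$, and outside that cell otherwise.

Define the density
$$p=1+\sum_{z}\sum_{j\sim z}\sum_{l=1}^s(-1)^{l-1}a_{zj}\frac{\mathbf 1_{S_{zjl}}}{|S_{zjl}|}.$$
For small $c$, (12) gives $|p-1|\le\eta$. Since $s$ is even, $P(K_j^\omega)=h^d+\omega b_j$. In particular, $P$ is a probability measure. The piece removed from $K_j^\omega$ at $z$ has mass $v_{k_z}+a_{zj}\mathbf 1\{k_z\text{ odd}\}$.

Suppose now that every $k_z$ has the parity of $\omega$. By (12), all terms involving $\omega$ cancel, and the target is
$$Q_k=(\nabla\varphi^{\omega,k})_\sharp P=\sum_z2^dv_{k_z}\delta_{y_z}+\sum_j\Big(h^d-\sum_{z\sim j}v_{k_z}\Big)\delta_{y_j}.\tag{13}$$

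**Step 5: the parity is hard to detect.** Under prior $\omega$, draw the $k_z$ independently from $\mathrm{Bin}(s,1/2)$ conditioned on having the parity of $\omega$. Put
$$\pi_k=2^dv_k/h^d=\pi_0(1+\gamma k),\qquad\pi_0=4^{-d}/d!.$$

By (13), an observation from $Q_k$ can be generated as follows. Choose each label $z$ with probability $h^d$. With the remaining probability, draw from a law that does not depend on $k$. Given label $z$, toss a coin of bias $\pi_{k_z}$. On heads output $y_z$, and on tails output a uniformly chosen $y_j$ with $j\sim z$.

Revealing the labels can only increase total variation. Suppose label $z$ occurs $\nu$ times, and let $\mathsf B_\pi$ be the law of $\nu$ tosses of bias $\pi$. The two mixture laws of these tosses differ by
$$2^{1-s}\sum_k(-1)^k\binom sk\mathsf B_{\pi_k}.$$
This is an $s$th finite difference, so their total variation distance is at most
$$2^{-s}(\pi_0\gamma)^s\sup_{\pi\in[\pi_0,2\pi_0]}\|\partial_\pi^s\mathsf B_\pi\|_{\ell^1}.$$
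For $w\in\{0,1\}^\nu$,
$$\partial_\pi^s\mathsf B_\pi(w)=s!\,\mathsf B_\pi(w)\sum_{|I|=s}\prod_{i\in I}\frac{w_i-\pi}{\pi(1-\pi)}.$$
The products are orthogonal under $\mathsf B_\pi$. Hence the $\ell^1$ norm is at most $s!\binom\nu s^{1/2}(2/\pi_0)^{s/2}$.

Given the labels, different vertices contribute independent data. Also $\nu\sim\mathrm{Bin}(n,h^d)$, so $\mathbb E\binom\nu s\le(nh^d)^s/s!$. Summing over $z$ and applying Jensen's inequality gives
$$\mathrm{TV}\le N^d2^{-s}\big(2\pi_0\gamma^2snh^d\big)^{s/2}\le1/2.$$

**Step 6: conclusion.** Let $D=\{x\in\Omega:x_1\ge1/4,\ 0<x_d<m/11\}$. On $D$ the density equals one, so $P(D)=m/44$. By Step 1, the last coordinate of the optimal map on $D$ is at least $1$ under prior 0 and at most $-1$ under prior 1. Now (1) and (11) prove the theorem. ∎
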